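# A SHORT PROOF OF THE IDENTIFIABILITY BOUND FOR A SUPERSATURATED DESIGN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Chen and Lin (1995) bounded from below, by a product of normal probabilities, the chance that the dominant factor in a two-level supersaturated design receives the largest estimate. Their argument assumes that column correlations are at most 1/3 in absolute value, and it rests on a comparison inequality for the multivariate normal distribution. We give a short, self-contained proof whose only inequality is that a product of probabilities cannot exceed the smallest of them. The restriction to 1/3 disappears, and normality serves only to evaluate the terms of the product. The estimability theorems of the same paper are also derived in a few lines.

*Key words:* Correct selection; Estimability; Independent copies; Product bound; Screening.

## 1 Introduction

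A screening experiment is meant to pick out a few influential factors from a long list of candidates. When runs are expensive, one may use a two-level supersaturated design, which sets each of $k$ factors at $+1$ or $-1$ in each of $n<k+1$ runs. Its columns cannot all be orthogonal to one another and to the intercept, so it is natural to ask how often the ranking of the estimates points to the right factor.

Such designs were constructed by Booth and Cox (1962), Lin (1993) and Wu (1993), among others. The ranking question was taken up by Chen and Lin (1995, 1998), and identification probabilities were later used as design criteria by Chatterjee, Sarkar and Lin (2008) and Sarkar, Lin and Chatterjee (2009). The main result of Chen and Lin is their Theorem 3. It says that the probability that one estimate beats all its competitors is at least the product of the probabilities that it beats each of them. Our numbering and comments refer to the 1995 report; we have not seen the text of the journal version.

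The report treats two competitors, using the bound 1/3 to show that a covariance is nonnegative, and then appeals to induction. An inequality for pairs of events does not by itself extend to larger families. The standard completion, and the simplest earlier route known to us, is the inequality of Slepian (1962): jointly normal variables $Z_i$ with nonnegative covariances satisfy $\text{Prob}[\text{all } Z_i>0]\ge\prod_i\text{Prob}[Z_i>0]$. That inequality carries the whole difficulty. It is usually proved by differentiating a multivariate normal integral along a path of covariance matrices, with an approximation to handle singular matrices or discontinuous integrands.

The two levels make all this unnecessary. After a change of signs, each difference between the dominant estimate and a competitor is a positive multiple of a subsum of one fixed list of independent variables. The runs can then be treated one at a time.

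The ingredients have precedents. The change of signs is familiar from the decoding of binary codes (see, for example, Tillich and Zémor, 2000). Once it is made, the inequality needed is a special case of those of Harris (1960) and Esary, Proschan and Walkup (1967). We prove that case directly, by exchanging independent copies for a shared variable. This device appears in van den Berg and Kesten (1985), in the network bounds of Dodin (1985), and as "dissociation" in Gatterbauer and Suciu (2014). Our contribution is to observe that Chen and Lin's theorem yields to it, for every two-level design. None of the cited results is used in the proofs.

Section 2 fixes the notation and deals with estimability. Section 3, which needs only that notation, proves the main theorem.

## 2 Estimability and Correlation Structure

Let $\mathbf X=(x_{ri})$ be an $n\times k$ matrix with entries $\pm1$ and columns $\xi_1,\ldots,\xi_k$, and put $\rho_{ij}=\xi_i'\xi_j/n$. By the *normal model* we mean

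$$Y=\mu\mathbf 1+\mathbf X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathbf I_n),\quad\sigma>0.$$

The effects of $p$ selected factors can be separated only if their columns are linearly independent. The following statement contains Theorems 1 and 2 of Chen and Lin. Its proof is the classical argument for diagonal dominance (see Taussky, 1949), followed by their parity observation.

**THEOREM 1** *Let $p\ge2$, and suppose that $|\rho_{ij}|\le 1/(p-1)$ for $1\le i<j\le p$. If one of these inequalities is strict, or if $p$ is odd, then $\xi_1,\ldots,\xi_p$ are linearly independent.*

*Proof:* Suppose that $\sum_{j=1}^p c_j\xi_j=0$ with $\max_j|c_j|=1$. Take any $i$ with $|c_i|=1$ and multiply by $c_i\xi_i'/n$ to get

$$1=\sum_{j\ne i}(-c_ic_j\rho_{ij}).$$

None of the $p-1$ terms exceeds $1/(p-1)$, so each equals $1/(p-1)$. This forces $|c_j|=1$ for all $j$. The argument therefore applies to every $i$, and none of the assumed inequalities is strict. Also, $\sum_j c_jx_{1j}=0$ is a sum of $p$ terms $\pm1$, so $p$ is even. Q.E.D.

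In the dependent case, the proof shows that the columns $c_j\xi_j$ have common correlation $-1/(p-1)$. This is Chen and Lin's Lemma 1, obtained here without induction.

## 3 Identifiability

The effects are estimated by

$$\hat\beta_i=\xi_i'Y/n. \tag{1}$$

Fix an index $m$. In the application $\beta_m$ is the largest effect, but the proofs do not need this. Write

$$\phi_m=\text{Prob}[\hat\beta_m>\hat\beta_i\text{ for all }i\ne m],\qquad \phi_{mi}=\text{Prob}[\hat\beta_m>\hat\beta_i].$$

The first lemma compares these probabilities, and the second evaluates $\phi_{mi}$.

**LEMMA 1** *For any design with entries $\pm1$ and any independent responses $Y_1,\ldots,Y_n$,*

$$\phi_m\ge\prod_{i\ne m}\phi_{mi}.$$

*Proof:* The variables $W_r=x_{rm}Y_r$ are independent. Let $S_i=\{r: x_{ri}\ne x_{rm}\}$. Since $x_{rm}-x_{ri}$ is $2x_{rm}$ for $r\in S_i$ and $0$ otherwise,

$$\hat\beta_m-\hat\beta_i=\frac2n\sum_{r\in S_i}W_r. \tag{2}$$

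Give each $i\ne m$ its own copy $(W_1^{(i)},\ldots,W_n^{(i)})$ of $(W_1,\ldots,W_n)$, with the copies and the original mutually independent. For $0\le t\le n$, put

$$q_t=\text{Prob}\Big[\sum_{r\in S_i,\ r\le t}W_r+\sum_{r\in S_i,\ r>t}W_r^{(i)}>0\ \text{ for all } i\ne m\Big].$$

Then $q_0=\prod_{i\ne m}\phi_{mi}$ and $q_n=\phi_m$, so it suffices to show that $q_{t-1}\le q_t$.

Condition on all the variables whose subscript is not $t$. Each inequality with $t\notin S_i$ is then settled, in the same way for $q_{t-1}$ and $q_t$. If one of them fails, both conditional probabilities are $0$. Otherwise only the inequalities with $t\in S_i$ remain. They read $W_t^{(i)}>a_i$ for $q_{t-1}$ and $W_t>a_i$ for $q_t$, with the same constants $a_i$. The two conditional probabilities are therefore

$$\prod_{i:\,t\in S_i}\text{Prob}[W_t>a_i]\qquad\text{and}\qquad\min_{i:\,t\in S_i}\text{Prob}[W_t>a_i],$$

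both being $1$ if there is no such $i$. The product is at most the minimum, and taking expectations gives $q_{t-1}\le q_t$. Q.E.D.

In the normal model, let $\delta_{mi}=(E\hat\beta_m-E\hat\beta_i)/\sigma$, and let $\Phi$ be the standard normal distribution function.

**LEMMA 2** *In the normal model, if $\rho_{mi}<1$, then $\phi_{mi}=\Phi\Big(\sqrt{\frac{n}{2(1-\rho_{mi})}}\;\delta_{mi}\Big)$.*

*Proof:* By (1), $\hat\beta_m-\hat\beta_i$ is normal with mean $\sigma\delta_{mi}$ and variance $\sigma^2\|\xi_m-\xi_i\|^2/n^2=2\sigma^2(1-\rho_{mi})/n$. Standardizing gives the formula. Q.E.D.

This one-variable calculation is the same as Chen and Lin's. Inserting it in Lemma 1 proves their Theorem 3, without the assumption $|\rho_{ij}|\le1/3$:

**THEOREM 2** *In the normal model, for any design with entries $\pm1$ in which no other column equals $\xi_m$,*

$$\phi_m\ \ge\ \prod_{i\ne m}\Phi\left(\sqrt{\frac{n}{2(1-\rho_{mi})}}\;\delta_{mi}\right).$$

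The condition on $\xi_m$ says only that the denominators are nonzero. There is no condition on the rank of $\mathbf X$, the balance of its columns, the number of active factors or the signs of the $\delta_{mi}$.

The other bounds of the report now follow. If $\rho_{mi}\ge-1/3$, the square root above is at least $\sqrt{3n/8}$, which gives:

**COROLLARY 1** *In the normal model, if $|\rho_{mi}|\le1/3$ and $\delta_{mi}\ge0$ for all $i\ne m$, then $\phi_m\ge\prod_{i\ne m}\Phi\big(\sqrt{3n/8}\;\delta_{mi}\big)$.*

The condition $\delta_{mi}\ge0$ is needed for this deduction, although the report leaves it unstated.

Next let $A$ be a set of $p$ active factors. For $m\in A$, put $\psi_m=\text{Prob}[\hat\beta_m>\hat\beta_i\text{ for all }i\notin A]$.

**COROLLARY 2** *Under the assumptions of Lemma 1, the probability that every estimate with index in $A$ exceeds every estimate with index outside $A$ is at least*

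$$\sum_{m\in A}\psi_m-(p-1)\ \ge\ \sum_{m\in A}\ \prod_{i\notin A}\phi_{mi}-(p-1).$$

*Proof:* The probability of failure is at most $\sum_{m\in A}(1-\psi_m)$. This gives the first bound, as in Chen and Lin's Theorem 4. For the second, apply Lemma 1 to the design made up of $\xi_m$ and the columns outside $A$. Q.E.D.

## 4 Remarks

Identity (2) explains why the constant 1/3 plays no part in the theorem. In the normal model, for $a,b\ne m$,

$$\text{Cov}(\hat\beta_m-\hat\beta_a,\ \hat\beta_m-\hat\beta_b)=\frac{\sigma^2}{n}(1-\rho_{ma}-\rho_{mb}+\rho_{ab})=\frac{4\sigma^2}{n^2}\,|S_a\cap S_b|.$$

Bounding the three correlations separately leads to 1/3. The last expression counts runs, so it is never negative.

Lemma 1 allows the errors to be skewed, discrete or heavy-tailed, and to have a different distribution in each run. It does not extend to arbitrary real columns, even with normal errors. Take three coplanar columns of equal length, with $\xi_a$ and $\xi_b$ at $60^\circ$ on either side of $\xi_m$, and let $Y\sim N(0,\mathbf I_n)$. Then $\hat\beta_m$ is the largest estimate exactly when the projection of $Y$ on that plane lies within $30^\circ$ of $\xi_m$. Hence $\phi_m=1/6$, whereas $\phi_{ma}\phi_{mb}=1/4$.
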